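# Optimal rates of stationary iterations, with applications to projection methods for several subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the spectral radius of an $N\times N$ matrix polynomial of degree $k$ can be on $[\delta,1]$ when its value at $0$ fixes a $j$-dimensional subspace. The answer changes abruptly at $j=N/2$. As $\delta\to0$, the optimal distance from $1$ has order $k\sqrt\delta$ if $j\le N/2$, and order $(N/(2j-N))^2k^2\delta$ if $j>N/2$. Consequently, a stationary linear solver of bounded degree for $n$ unknowns needs a state of $2n$ numbers to be accelerated. We then determine, up to an absolute constant, the optimal rate among all iterations given by a polynomial in the projectors onto $m\ge3$ subspaces. The square-root acceleration known for two subspaces is impossible. For three subspaces it is restored by a method of Douglas–Rachford type when the orthogonal complements are well conditioned. This yields square-root rates for sparsity patterns without Young's property A.

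**2020 Mathematics Subject Classification:** Primary 65F10, 65B05; Secondary 15A18, 47J25, 90C25.

## 1 Introduction

This paper concerns the best convergence rate that a stationary iteration can have. Bauschke, Bello Cruz, Nghia, Phan and Wang [4] expressed the rate of a convergent matrix through its subdominant eigenvalues, and optimized the parameter in three families of projection methods for two subspaces. In terms of the Friedrichs angle $\theta_F$, their worst-case rates are $1-\Theta(\theta_F^2)$. Fält and Giselsson [8] and Aragón Artacho and Campoy [1] then found formulas with the much better rate $(1-\sin\theta_F)/(1+\sin\theta_F)$. Like Young's successive over-relaxation (SOR) for matrices with property A [17], these methods gain a square root while passing only one vector from each iteration to the next.

Two questions arise: "What is the optimal rate among *all* formulas in the projectors, for any number of subspaces?" and "How much memory does the square root require?"

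The earlier results known to us treat restricted classes. For two subspaces, circumcentered and Chebyshev iterations are analyzed in [5, 18]. For linear systems with condition number $\kappa$, Arjevani, Shalev-Shwartz and Shamir [2] proved the lower bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$ for $p$-step methods in which the right-hand side enters through a diagonal matrix. This class excludes SOR. Sarlette [14] showed that a second memory slot does not improve on one. Ryu [13] and Malitsky and Tam [11] determined the memory that splitting methods need in order to *converge* when each resolvent is used once.

We impose no structure beyond a bound $k$ on the degree, and obtain the following results.

* A matrix family that converges for all values of its parameter cannot be accelerated if more than half of its state space is slow. Theorem 2.7 gives the sharp order in all parameters. In particular, a solver that stores $2n-1$ numbers has the same exponent of $\kappa$ as one that stores $n$ (Corollary 2.8).
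* For $m\ge3$ subspaces with gap $\delta$, the analogue of $\theta_F^2$, the optimal rate is $1-\Theta(\min\{1,k^2\delta\})$. One explicit configuration is slow for all methods, even those tuned to it (Theorem 3.3).
* For three subspaces, the obstruction disappears, up to a logarithm in the degree, when the complements are well conditioned (Corollary 4.3). For block relaxation on a cycle of $m$ blocks, bounded-degree acceleration is possible exactly when $m\ne3$ (Corollary 4.4).

Section 2 contains the matrix theory. Section 3 applies it to projection methods. Section 4 constructs the accelerated method and treats SOR-type iterations, a direction proposed in [4]. Section 5 concludes.

**Notation.** We write $\rho(A)$ for the spectral radius, $A^*$ for the adjoint, $\|A\|$ for the operator norm and $\operatorname{Fix}A:=\ker(A-\mathrm{Id})$. The orthogonal projector onto $U$ is $P_U$. The Chebyshev polynomial of degree $k$ is $\mathcal T_k$, and $\operatorname{Arg}$ is the principal argument. A matrix is *positive stable* if all its eigenvalues have positive real part. Throughout, $k\ge1$.

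## 2 The optimal convergence rate of matrix families

We begin with two facts.

**Fact 2.1 (rate of a matrix)** ([4, Theorem 2.12]). *If $A^t\to A^\infty$, then $\rho(A-A^\infty)$ is the infimum of all $\mu$ with $\|A^t-A^\infty\|=O(\mu^t)$.*

**Fact 2.2 (growth of the spectral radius).** *Let $F$ be an entire function with values in $\mathbb C^{N\times N}$.*

**(i)** *If $F$ is a polynomial of degree at most $k$ and $0<\delta<1$, then for all $s\in\mathbb C$,*
$$\rho(F(s))\le \exp\Big(k\operatorname{arcosh}\frac{|s-\delta|+|s-1|}{1-\delta}\Big)\max_{[\delta,1]}\rho(F(\cdot)).$$

**(ii)** *If $\|F(t)\|\le Ce^{\tau|\operatorname{Im}t|}$ on $\mathbb C$ and $\rho(F(t))\le1$ on $\mathbb R$, then $\rho(F(t))\le e^{\tau|\operatorname{Im}t|}$ on $\mathbb C$.*

*Proof.* For $N=1$ these are Bernstein's lemma [7] and the Phragmén–Lindelöf bound [6, Theorem 6.2.4]. Apply them to $N^{-1}\operatorname{tr}F^q$ and use $\rho(F)=\limsup_{q\to\infty}|\operatorname{tr}F^q|^{1/q}$. ∎

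In applications, $s$ measures the distance of a problem from singularity, and the iteration matrix acquires fixed vectors at $s=0$.

**Definition 2.3 (optimal rate).** For $1\le j\le N$, let $\mathcal A(N,j,k)$ be the set of real $N\times N$ matrix polynomials $A(s)$ of degree at most $k$ with $\dim\operatorname{Fix}A(0)\ge j$. For $0<\delta<1$ put
$$\rho^*_{N,j,k}(\delta):=\inf_{A\in\mathcal A(N,j,k)}\ \max_{\delta\le s\le1}\rho(A(s)).$$
When $j>N/2$ we write $\nu:=N/(2j-N)$.

**Example 2.4 (heavy ball).** Let $\beta:=(1-\sqrt\delta)/(1+\sqrt\delta)$. Polyak's method [12] has the matrix
$$A_0(s)=\begin{pmatrix}1+\beta^2-(1+\beta)^2s&-\beta^2\\1&0\end{pmatrix}\in\mathcal A(2,1,1).$$
For $s\in[\delta,1]$ its determinant is $\beta^2$ and its trace lies in $[-2\beta,2\beta]$. Hence $\rho(A_0(s))=\beta$.

Since $\det(\mathrm{Id}-A(s))$ vanishes to order at least $j$ at $0$, one might expect the rates $1-\Theta(\delta^{j/N})$ for $N/2<j<N$. The next theorem excludes all these intermediate exponents. Its proof counts phase, in the spirit of the Nyquist criterion.

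**Theorem 2.5 (more than half of the space is slow).** *Let $N/2<j\le N$ and $0<a<R$. Let $A(s)\in\mathbb C^{N\times N}$ be holomorphic near the disc $|s|\le R$ and real for real $s$. Suppose that*
$$\dim\operatorname{Fix}A(0)\ge j,\qquad \rho(A(s))\le1\ \text{ for } s\in[a,R],\qquad \rho(A(s))\le L\ \text{ for }|s|=R.$$
*Then*
$$\rho(A(a))\ge1-\frac{16}{\pi^2}\,\nu^2(1+L)\,\frac aR .$$

*Proof.* We may assume that $\eta:=1-\rho(A(a))>0$. Put
$$\alpha:=\frac{\pi}{4\nu},\qquad r:=\frac{R\sin\alpha}{1+L},$$
and note that $\pi(N-j)=N(\pi/2-2\alpha)$. Let $\mu_1(s),\dots,\mu_N(s)$ be the eigenvalues of $\mathrm{Id}-A(s)$, and define
$$D(s):=\det\Big(\mathrm{Id}+\frac{\mathrm ir}{s}\big(\mathrm{Id}-A(s)\big)\Big)=\prod_{l=1}^N\Big(1+\frac{\mathrm ir\mu_l(s)}{s}\Big).$$
In a basis whose first $j$ vectors lie in $\operatorname{Fix}A(0)$, the first $j$ columns of this matrix are holomorphic at $0$. So the pole of $D$ at $0$ has order at most $N-j$.

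On the circle $|s|=R$ we have $|r\mu_l/s|\le\sin\alpha$. On $[a,R]$ we have $|1-\mu_l|\le1$, so each factor of $D$ equals $1$ or lies in the open upper half-plane. Therefore
$$\varphi(s):=\sum_{l=1}^N\operatorname{Arg}\big(1+\mathrm ir\mu_l(s)/s\big)$$
is a continuous argument of $D$ on the union of the circle and $[a,R]$, and $|\varphi|\le N\alpha$ on the circle.

*An upper bound for $\varphi(a)$.* The winding number of $D$ along the circle is zero. Hence the number $d$ of its zeros $z_1,\dots,z_d$ in $0<|s|<R$, counted with multiplicity, equals the order of its pole. In particular, $d\le N-j$. Set
$$b_l(s):=\Big(1-\frac{z_l}{s}\Big)\Big(1-\frac{\bar z_ls}{R^2}\Big).$$
On the circle, $b_l=|1-z_l/s|^2>0$. The quotient $D/(b_1\cdots b_d)$ is holomorphic and zero-free near the closed disc. It therefore equals $e^g$ with $g$ holomorphic and $\operatorname{Im}g=\varphi$ on the circle. By the maximum principle, $\operatorname{Im}g(a)\le N\alpha$.

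For $s\in[a,R]$ we have $\operatorname{Im}b_l(s)=(s/R^2-1/s)\operatorname{Im}z_l$. If $z_l$ is not real, this is nonzero for $s<R$. If $z_l$ is real, then $b_l$ is real and zero-free on $[a,R]$, hence positive. In both cases $b_l$ avoids $(-\infty,0]$ on $[a,R]$. The continuous arguments $\varphi$ and $\operatorname{Im}g+\sum_l\operatorname{Arg}b_l$ of $D$ agree at $R$, and thus on $[a,R]$. It follows that
$$\varphi(a)\le N\alpha+\pi(N-j)=N(\pi/2-\alpha).\tag{1}$$

*A lower bound for $\varphi(a)$.* Write $r\mu_l(a)/a=x+\mathrm iy$, so that $x\ge r\eta/a$. A real eigenvalue contributes $\arctan x$ to $\varphi(a)$. The others come in conjugate pairs, and a pair contributes
$$\operatorname{Arg}(1-x^2-y^2+2\mathrm ix)\ge\operatorname{Arg}(1-x^2+2\mathrm ix)=2\arctan x .$$
Thus $\varphi(a)\ge N\arctan(r\eta/a)$. Comparing with (1) and using $\sin\alpha\tan\alpha\ge\alpha^2$, we get
$$\eta\le\frac{a\cot\alpha}{r}=\frac{(1+L)a}{R\sin\alpha\tan\alpha}\le\frac{(1+L)a}{R\alpha^2},$$
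which is the claim. ∎

The factor $\nu^2$ is necessary. We show this by a cascade of perturbations on separated scales, a device familiar from Fisher and Fuller [9].

**Lemma 2.6.** *Let $N/2<j\le N$. There exist $K>\nu^2/12$ and $A\in\mathcal A(N,j,1)$ such that $\rho(A(s))<1$ for $0<s\le1$ and $\rho(A(s))=1-Ks+o(s)$ as $s\downarrow0$.*

*Proof.* All matrices are real. Consider matrices $C$ that have the form $0\oplus C_1$ in some basis, with $C_1$ positive stable or absent. Let $B_C$ denote the upper left block of $B$ in that basis. For positive stable $B$ and $B'$, write $B\to B'$ if there is such a $C$ for which $B_C$ is similar to $B'$ and $C+sB$ is positive stable for all $s>0$. This relation is reflexive and respects similarity and direct sums.

*Step 1: the relation is transitive.* Let $X=C+(C'\oplus0)+sB$, with blocks $X_{il}$. For small $C'$ and $s$, the implicit function theorem gives a solution $Y=O(s)$ of
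$$X_{21}+X_{22}Y=Y(X_{11}+X_{12}Y),$$
uniformly for bounded $B$. The graph of $Y$ is invariant under $X$. So the spectrum of $X$ is the union of the spectra of
$$X_{11}+X_{12}Y=C'+s\big(B_C+O(s)\big)\quad\text{and}\quad X_{22}-YX_{12}=C_1+O(s).\tag{2}$$

If $C$ realizes $B\to B_C$, then $C+s\widetilde B$ is positive stable for all $s>0$ and all $\widetilde B$ near $B$. For small $s$ this follows from (2) with $C'=0$. For the remaining $s\ge s_0$ it follows from the compactness of $\{B+\sigma C:0\le\sigma\le1/s_0\}$.

Now suppose also that $C'$ realizes $B_C\to B''$, and put $C_\varepsilon:=C+(\varepsilon C'\oplus0)$. Apply the preceding observation to $C'$ and use (2). This shows that $C_\varepsilon+sB$ is positive stable whenever $0<\varepsilon,s\le s_1$, for some $s_1>0$. By compactness it is positive stable for all $s\ge s_1$ when $\varepsilon$ is small. Hence $C_\varepsilon$ realizes $B\to B''$.

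*Step 2: one move.* Let $J$ be the $2\times2$ Jordan block with eigenvalue $1$. Let $\beta>1$ and $\beta',K>0$ satisfy
$$\frac1{\beta'}+\frac1K\ge\frac1{\beta+2}.\tag{3}$$
The matrix $B=(\beta)\oplus J$ is similar to a companion matrix. So there is a rank-one $C$ with
$$\det(z\,\mathrm{Id}+B+\sigma C)=(z+1)^2(z+\beta)+\sigma(z+\beta')(z+K).$$
Since $\operatorname{tr}C=1$, the matrix $C$ is similar to $\operatorname{diag}(0,0,1)$. The coefficient of $\sigma$ shows that $B_C$ has eigenvalues $\beta'$ and $K$. The cubic has positive coefficients, and by (3) it satisfies the Routh–Hurwitz condition
$$(2+\beta+\sigma)\big(1+2\beta+\sigma(\beta'+K)\big)>\beta+\sigma\beta'K$$
for all $\sigma\ge0$. Thus $B\to B_C$.

*Step 3: a chain of moves.* For an integer $\ell\ge0$ let $p=\lceil\ell/2\rceil$, $q=\lfloor\ell/2\rfloor$ and
$$K_\ell:=(q+1)\big(2p+\tfrac32\big)\ge\frac{(\ell+1)(2\ell+3)}4\ge\frac{(2\ell+3)^2}{12}.$$
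Put $\beta_i:=2i+\frac32$ for $0\le i\le p$ and $\beta_{p+i}:=K_\ell/(q+1-i)$ for $0\le i\le q$. This sequence increases strictly to $\beta_\ell=K_\ell$, and consecutive terms satisfy (3) with $K=K_\ell$. Each move but the last has $\beta'\ne K$, so it produces $(\beta')\oplus(K)$ up to similarity. Therefore $(\frac32)\oplus J^{\oplus\ell}\to B'$, where $B'$ has size $\ell+1$ and spectrum $\{K_\ell\}$.

Take the direct sum of $2j-N$ such chains, with lengths that add up to $N-j$ and are all at least $\lfloor(N-j)/(2j-N)\rfloor$. Each length satisfies $2\ell+3>\nu$. We obtain $N\times N$ matrices $B$ and $C$ such that $C$ realizes $B\to B_C$ and $\dim\ker C=j$. The spectrum of $B$ lies in $\{1,\frac32\}$. The spectrum of $B_C$ is real, with minimum $K>\nu^2/12$.

*Step 4: from the half-plane to the disc.* Let $A(s):=\mathrm{Id}-\varepsilon C-sB$. By (2) and compactness, the eigenvalues of $C+sB$, $s>0$, lie in a fixed sector $0<|\mu|\le c\operatorname{Re}\mu$. By homogeneity, so do those of $\varepsilon C+sB$. Small points of this sector satisfy $|1-\mu|<1$. Hence $\rho(A(s))<1$ whenever $0<\varepsilon,s\le s_2$, for some $s_2>0$.

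On $[s_2,1]$ we have $\rho(\mathrm{Id}-sB)<1$, and so $\rho(A(s))<1$ there if $\varepsilon$ is small. We may also require $\rho(\mathrm{Id}-\varepsilon C_1)<1$. The expansion at $s=0$ now follows from (2). ∎

We can now state the main result of this section. Part (i) is essentially classical and is included for comparison.

**Theorem 2.7 (optimal convergence rate).** *Let $0<\delta<1$.*

**(i)** *If $j\le N/2$, then $\rho^*_{N,j,k}(\delta)=\Big(\dfrac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^k$.*

**(ii)** *If $j>N/2$, then*
$$\frac1{24}\Big(\frac N{2j-N}\Big)^2k^2\delta\ \le\ 1-\rho^*_{N,j,k}(\delta)\ \le\ 16\Big(\frac N{2j-N}\Big)^2k^2\delta .$$
*The right inequality holds for every $\delta$, and the left one for all $\delta$ below a positive bound depending on $N,j,k$.*

*Proof.* (i) Since $\rho(A(0))\ge1$, Fact 2.2(i) at $s=0$ gives $\rho^*\ge\beta^k$, with $\beta$ as in Example 2.4. The direct sum of $j$ copies of $A_0(s)^k$ and a zero block attains this value.

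(ii) For the right inequality we may assume that $k^2\delta<1/16$ and that $\rho(A(s))\le1$ on $[\delta,1]$. Let $R:=(1-\delta)/k^2-\delta$. Then $\delta<7/(8k^2)<R<1$. For $|s|=R$,
$$\frac{|s-\delta|+|s-1|}{1-\delta}\le1+\frac2{k^2}\le\cosh\frac2k,$$
so $\rho(A(s))\le e^2$ by Fact 2.2(i). Theorem 2.5 with $a=\delta$ gives the claim, because $\frac{16}{\pi^2}\cdot\frac87(1+e^2)<16$.

For the left inequality take $A$ and $K$ from Lemma 2.6, and let
$$\tau(s):=\frac s2+\frac{1-\mathcal T_k(1-2s)}4 .$$
This polynomial maps $(0,1]$ into itself, with $\tau(0)=0$ and $\tau'(0)>k^2/2$. Thus $A\circ\tau\in\mathcal A(N,j,k)$. Its spectral radius is continuous, is less than $1$ on $(0,1]$, and equals $1-K\tau'(0)s+o(s)$ near $0$. Since $K\tau'(0)>\nu^2k^2/24$, the claim follows. ∎

Our first application is to symmetric systems $Hx=b$ in $\mathbb R^n$. A *stationary solver with $N$ states and degree $k$* is an iteration
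$$\xi_{t+1}=T(H)\xi_t+L(H)b\in\mathbb R^N,\qquad x_t=C(H)\xi_t .$$
The entries of $T,L,C$ are arbitrary real polynomials in the entries of $H$, and those of $T$ have degree at most $k$. The coefficients may depend on $\delta$.

**Corollary 2.8 (acceleration requires $2n$ states).** *Suppose that $\rho(T(H))<1$ and $x_t\to H^{-1}b$ for all $b$ and all symmetric $H$ with spectrum in $[\delta,1]$. If $N<2n$, then for some such $H$,*
$$\rho(T(H))\ge1-16\Big(\frac N{2n-N}\Big)^2k^2\delta .$$
*With $N=2n$ and $k=1$, the rate $(1-\sqrt\delta)/(1+\sqrt\delta)$ is achieved.*

*Proof.* Restrict to $H=s\,\mathrm{Id}$ and write $X(s):=\mathrm{Id}-T(s\,\mathrm{Id})$. Then $sCX^{-1}L=\mathrm{Id}_n$ on $[\delta,1]$, hence as an identity of rational functions. Let $j=\dim\ker X(0)$, and choose $Z$ of rank $j$ with $X(0)+Z$ invertible. For small $s\ne0$, the matrix
$$\mathrm{Id}_n-sC(X+Z)^{-1}L=sCX^{-1}Z(X+Z)^{-1}L$$
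has rank at most $j$. It tends to $\mathrm{Id}_n$ as $s\to0$, so $j\ge n$. Now apply Theorem 2.7(ii). The last assertion is Example 2.4. ∎

Only the numbers passed between iterations are counted here. Storage used within an iteration is unrestricted.

## 3 Applications to projection methods for several subspaces

Let $\mathcal U=(U_1,\dots,U_m)$ be subspaces of $\mathbb R^n$ with intersection $M\ne\mathbb R^n$. Write $P_i:=P_{U_i}$, $Q_i:=\mathrm{Id}-P_i$ and $\Delta:=\frac1m\sum_iQ_i$. The *gap* $\delta(\mathcal U)$ is the smallest eigenvalue of $\Delta$ on $M^\perp$. It is an affine function of the Friedrichs number of Badea, Grivaux and Müller [3]. For two distinct subspaces it equals $\sin^2(\theta_F/2)$.

**Definition 3.1 (stationary projection method).** A *method of degree $k$* is a real polynomial $p$ of degree at most $k$ in $m$ noncommuting variables, with $p(1,\dots,1)=1$. It generates the iteration $x_{t+1}=p(P_1,\dots,P_m)x_t$. Its *rate* $\gamma(p;\mathcal U)$ is the spectral radius of $p(P_1,\dots,P_m)$ on $M^\perp$.

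The normalization says that points of $M$ are fixed. The powers of $p(P_1,\dots,P_m)$ converge to $P_M$ exactly when $\gamma(p;\mathcal U)<1$, and Fact 2.1 then identifies $\gamma$ as the convergence rate. The definition includes the linear methods of [4, 8], cyclic and simultaneous projections, and cyclic Douglas–Rachford schemes. It is closed under products and under affine combinations with arbitrary real weights.

### 3.1 The optimal worst-case rate

The following matrices are a standard hard example for cyclic coordinate descent [15].

**Example 3.2 (three planes).** Let $\mathbf 1=(1,1,1)^*$ and $H_s:=(1-s)\mathbf 1\mathbf 1^*+s\,\mathrm{Id}$. For $0<s\le1$, let $V_i(s)\subset\mathbb R^3$ be the plane with unit normal $H_s^{1/2}e_i$. The three projectors are simultaneously similar to $\mathrm{Id}-e_ie_i^*H_s$. These matrices are affine in $s$, and at $s=0$ they fix $\mathbf 1^\perp$. Hence every method of degree $k$ acts on these planes, up to similarity, as some $A\in\mathcal A(3,2,k)$. Theorem 2.7(ii) gives
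$$\max_{a\le s\le1}\rho(A(s))\ge1-144k^2a\qquad(0<a<1).\tag{4}$$

**Theorem 3.3 (three or more subspaces).** *Let $m\ge3$ and $0<\delta\le1/5$.*

**(i)** *For every $k$ there is a method $p$ of degree $k$ with $\gamma(p;\mathcal U)\le1/(1+2k^2\delta)$ whenever $\delta(\mathcal U)\ge\delta$.*

**(ii)** *There is an $m$-tuple $\mathcal U$ with $\delta(\mathcal U)=\delta$, in dimension $O(\delta^{-3})$, such that for every $k$ and every method $p$ of degree $k$,*
$$\gamma(p;\mathcal U)\ge1-725\,k^2\delta .$$

*Proof.* (i) This is the classical restarted Chebyshev iteration
$$\mathcal T_k\Big(\frac{(1+\delta)\mathrm{Id}-2\Delta}{1-\delta}\Big)\Big/\mathcal T_k\Big(\frac{1+\delta}{1-\delta}\Big).$$
The bound follows from $\mathcal T_k(1+x)\ge1+k^2x$ for $x\ge0$.

(ii) Repeat the three planes of Example 3.2 cyclically to obtain $m$ subspaces. Each plane occurs with a frequency $w_c\ge1/5$. With $\Omega=\operatorname{diag}(w_1,w_2,w_3)$, the gap of this tuple is
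$$g(s)=\lambda_{\min}(\Omega^{1/2}H_s\Omega^{1/2}).$$
The function $g$ is concave and $s/5\le g(s)\le s$. Choose $a\in[\delta,5\delta]$ with $g(a)=\delta$. By concavity, $g\ge\delta$ on $[a,1]$.

Let $\mathcal G\subset[a,1]$ be a grid of $O(a^{-3})$ points that contains $a$ and comes within $h:=a^3/1000$ of every point of $[a,1]$. Let $\mathcal U$ be the orthogonal direct sum of the above tuples over $s\in\mathcal G$. Then $\delta(\mathcal U)=\delta$. For a method $p$ of degree $k$, with $A$ as in Example 3.2,
$$\gamma:=\gamma(p;\mathcal U)=\max_{s\in\mathcal G}\rho(A(s)).$$

Suppose that $\gamma<1-145k^2a$, so that in particular $k^2a<1/145$. Write
$$\chi_s(z):=\det(z\,\mathrm{Id}-A(s))=z^3+c_1(s)z^2+c_2(s)z+c_3(s).$$
Then $\deg c_i\le3k$, and $|c_i|\le\binom3i$ on $\mathcal G$. Markov's inequality [7] on $[a,1]$ gives $\|c_i'\|_\infty\le36k^2\|c_i\|_\infty$. Since $36k^2h\le1/2$, we get $\|c_i\|_\infty\le2\binom3i$.

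Let $s\in[a,1]$ and let $s'$ be a nearest grid point. On the circle $|z|=\gamma+k^2a<1$,
$$|\chi_s(z)-\chi_{s'}(z)|\le504k^2h<(k^2a)^3\le|\chi_{s'}(z)| .$$
By Rouché's theorem, $\rho(A(s))<\gamma+k^2a<1-144k^2a$ for all $s\in[a,1]$. This contradicts (4). Hence $\gamma\ge1-145k^2a\ge1-725k^2\delta$. ∎

**Remark 3.4.** (1) Neither hypothesis, $m\ge3$ or a single vector of state, can be dropped. For $m=2$ the method of [8] has degree $2$ and rate $1-\Theta(\sqrt\delta)$. For any $m$, the heavy ball method for $\Delta$ has such a rate with two vectors.

(2) A schedule of relaxed projections with period $k$ is a method of degree $k$, whatever the order and the real parameters. So a worst-case rate $1-c\sqrt\delta$ per projection requires a period of order at least $\delta^{-1/2}$.

### 3.2 A lower bound for individual configurations

The obstruction is not peculiar to Example 3.2. Call a method *universally stable* if $\rho(p(P_1,\dots,P_m))\le1$ for all $m$-tuples of subspaces. Every method that is always convergent or always nonexpansive has this property.

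**Theorem 3.5.** *Let $N=\dim M^\perp$, and let $E\subset M^\perp$ be a subspace of dimension $j>N/2$. Suppose that $\|Q_ix\|\le\|x\|\sin\theta$ for all $x\in E$ and all $i$, where $0<\theta<\pi/2$. Then every universally stable method $p$ of degree $k$ satisfies*
$$\gamma(p;\mathcal U)\ge1-14\Big(\frac N{2j-N}\Big)^2k^2\theta^2 .$$

*Proof.* Restricting to $M^\perp$, we may assume that $M=\{0\}$. We may also assume that $\theta<1/k$.

Fix $i$. Let $(e_l)$ be an orthonormal basis of $E$ consisting of eigenvectors of $P_EP_iP_E$, with eigenvalues $\cos^2\phi_l$, where $0\le\phi_l\le\theta$. Then
$$P_ie_l=\cos\phi_l\,(\cos\phi_l\,e_l+\sin\phi_l\,f_l),$$
where the vectors $f_l$ with $\phi_l>0$ are orthonormal in $E^\perp$. The skew-symmetric matrix
$$Z_i:=\sum_{\phi_l>0}\frac{\phi_l}{\theta}(f_le_l^*-e_lf_l^*)$$
satisfies $\|Z_i\|\le1$ and $e^{\theta Z_i}E\subset U_i$. Put $V_i:=e^{-\theta Z_i}U_i\supset E$ and
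$$P_i(t):=e^{tZ_i}P_{V_i}e^{-tZ_i},\qquad T(t):=p(P_1(t),\dots,P_m(t)).$$
For real $t$ the $P_i(t)$ are orthogonal projectors, and $P_i(\theta)=P_i$. For complex $t$ we have $\|P_i(t)\|\le e^{2|\operatorname{Im}t|}$. Fact 2.2(ii) gives $\rho(T(t))\le e^{2k|\operatorname{Im}t|}$.

The reflection $\Sigma=2P_E-\mathrm{Id}$ commutes with $P_{V_i}$ and anticommutes with $Z_i$. Hence $T(-t)=\Sigma T(t)\Sigma$. With respect to $E\oplus E^\perp$, the diagonal blocks of $T$ are therefore even and the other two are odd. So
$$A(t^2):=\begin{pmatrix}T_{11}(t)&T_{12}(t)/t\\ t\,T_{21}(t)&T_{22}(t)\end{pmatrix}$$
defines an entire function $A$, real on the real axis, and $A(t^2)$ is similar to $T(t)$ for $t\ne0$. Since $T_{11}(0)=\mathrm{Id}$, we have $E\subset\operatorname{Fix}A(0)$. Apply Theorem 2.5 with $a=\theta^2$, $R=1/k^2$ and $L=e^2$, and note that $16(1+e^2)/\pi^2<14$. ∎

## 4 A Douglas–Rachford approach to three subspaces

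In Example 3.2 the three normals are almost parallel, so the complements $\mathcal U^\perp=(U_1^\perp,U_2^\perp,U_3^\perp)$ also have a small gap. For two subspaces this is automatic, by Solmon's formula (see [4, Remark 3.5]). For three it is not: consider three planes whose normals are almost coplanar and meet at angles near $2\pi/3$. We show that acceleration is possible in this situation.

**Definition 4.1.** Let $m=3$ and let $r\ge1$ be an integer. Put
$$W:=Q_3Q_2Q_1Q_3,\qquad S:=Q_3+W+\dots+W^{r-1},$$
$$K_1:=P_1S,\qquad K_2:=P_2Q_1S,\qquad K:=K_1-K_2,$$
$$F_1:=P_1(\mathrm{Id}-K^*),\qquad F_2:=P_2(\mathrm{Id}+K^*),\qquad G:=F_1^*F_1+F_2^*F_2-2F_2^*F_1 .$$

Using $Q_3^2=Q_3$, we can write $G$ as a polynomial of degree at most $6r+2$. If $U_3=\mathbb R^n$, then $S=0$ and $\mathrm{Id}-G=P_2P_1+Q_2Q_1$ is the Douglas–Rachford operator. In general $S=Q_3SQ_3$, and since $P_1+P_2Q_1=\mathrm{Id}-Q_2Q_1$,
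$$Q_3(K_1+K_2)=(Q_3-W)S=S(Q_3-W)=Q_3-W^r.\tag{5}$$

**Theorem 4.2 (accelerated three-subspace method).** *For every $\sigma\ge1$ there are $h,c\in(0,1]$ with the following property. If $\delta(\mathcal U)\ge\delta>0$, $\|S\|\le\sigma$ and $\|W^r\|\le\sqrt\delta$, then the method*
$$T:=\mathrm{Id}-h\big(G+\sqrt\delta\,\Delta\big)$$
*has rate at most $1-c\sqrt\delta$.*

*Proof.* As in hypocoercivity arguments [16], we show that no eigenvector can avoid the weak damping $\sqrt\delta\,\Delta$. We work in the complexification of $M^\perp$. Put
$$\eta:=\sqrt\delta\le1,\qquad\widetilde G:=G+\eta\Delta,\qquad B:=F_1-F_2,\qquad |x|_\Delta:=\langle\Delta x,x\rangle^{1/2}.$$
The letter $C$ denotes constants that depend only on $\sigma$.

Every nonempty product $L$ of the operators $Q_i,S,S^*$ satisfies $L=Q_iLQ_l$ for some $i,l$. Hence any fixed polynomial $L$ in these operators without constant term satisfies
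$$\|Lx\|\le C|x|_\Delta,\qquad|\langle Lx,y\rangle|\le C|x|_\Delta|y|_\Delta.\tag{6}$$
This applies to $K_i$, $F_i-\mathrm{Id}$, $B$, $\widetilde G$ and their adjoints. Given $x$, write $u:=F_1x\in U_1$ and $w:=F_2x\in U_2$.

*Step 1: dissipation.* From the definition of $G$,
$$\operatorname{Re}\langle\widetilde Gx,x\rangle=\|Bx\|^2+\eta|x|_\Delta^2.\tag{7}$$
By (5) and $K^*=Q_3K^*$,
$$S^*(u-Q_1w)=K_1^*u-K_2^*w=K^*x-(K_1+K_2)^*K^*x=(W^r)^*K^*x .$$
Multiply by $(Q_3-W)^*$ and use (5) again:
$$Q_3(u-Q_1w)=(W^r)^*Q_3(u-Q_1w)+(Q_3-W)^*(W^r)^*K^*x .$$
By (6), the right side has norm at most $C\eta|x|_\Delta$. Moreover $Q_1u=0$, $Q_2u=Q_2Bx$ and $Q_1w=-Q_1Bx$. Therefore
$$|u|_\Delta\le C(\|Bx\|+\eta|x|_\Delta).$$
Since $Gx=B^*u-F_2^*Bx$, it follows from (6) and (7) that $\|\widetilde Gx\|^2\le C_1\operatorname{Re}\langle\widetilde Gx,x\rangle$ for some $C_1=C_1(\sigma)\ge1$. With $h:=1/C_1$ we obtain
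$$\|Tx\|^2\le\|x\|^2-h\operatorname{Re}\langle\widetilde Gx,x\rangle\le\|x\|^2-h\eta|x|_\Delta^2.\tag{8}$$

*Step 2: a shadow point.* Let $v:=w-2P_2u\in U_2$, and define
$$y:=u-K_1(u-v)\in U_1,\qquad y':=v+K_2(u-v)\in U_2 .$$
Then $y+y'=(\mathrm{Id}-K)u+(\mathrm{Id}+K)v=Gx$. By (5), $Q_3(y-y')=W^rQ_3(u-v)$. Consequently,
$$Q_1y=0,\qquad Q_2y=Q_2Gx,\qquad 2Q_3y=Q_3Gx+W^rQ_3(u-v).$$
Together with (6), this gives
$$|y|_\Delta\le C\big(\|\widetilde Gx\|+\eta|x|_\Delta\big),\qquad\|y-x\|\le C|x|_\Delta.\tag{9}$$

*Step 3: eigenvectors.* Let $\widetilde Gx=\mu x$ with $\|x\|=1$. We claim that $|x|_\Delta\ge c_1$ for some $c_1=c_1(\sigma)>0$. If $\|y-x\|>1/2$, this follows from (9). Otherwise $|\langle x,y\rangle|\ge1/2$ and $|y|_\Delta\ge\eta\|y\|\ge\eta/2$. By (6),
$$|\mu|\le2|\langle\widetilde Gx,y\rangle|\le C|x|_\Delta|y|_\Delta .$$
Now (9) yields $|y|_\Delta\le C|x|_\Delta|y|_\Delta$, which proves the claim.

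By (8), every eigenvalue $z$ of $T$ on $M^\perp$ satisfies $|z|^2\le1-hc_1^2\eta$. The theorem follows. ∎

**Corollary 4.3 (well-conditioned complements).** *For $\varepsilon,\delta\in(0,1)$ there is a method of degree at most $8+12\varepsilon^{-1}\ln(1/\delta)$ whose rate is at most $1-c(\varepsilon)\sqrt\delta$ on all triples with $\delta(\mathcal U)\ge\delta$ and $\delta(\mathcal U^\perp)\ge\varepsilon$. Here $c(\varepsilon)>0$ depends only on $\varepsilon$.*

*Proof.* The subspace $Y=U_1+U_2+U_3$ is invariant under all $P_i$. On $Y^\perp$ we have $G=0$ and $T=(1-h\sqrt\delta)\mathrm{Id}$.

For $x_0\in Y$ put $x_i=Q_ix_{i-1}$ and
$$d:=\|x_0\|^2-\|x_3\|^2=\sum_{i=1}^3\|x_i-x_{i-1}\|^2 .$$
Then $\|P_ix_0\|^2\le\|x_0-x_i\|^2\le i\,d$. Averaging over $i$ gives $\varepsilon\|x_0\|^2\le2d$. Hence $\|W\|\le q:=\sqrt{1-\varepsilon/2}$ on $Y$. Apply Theorem 4.2 on $Y$ with $\sigma=1/(1-q)$ and $r=\lceil2\varepsilon^{-1}\ln(1/\delta)\rceil$. ∎

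By Theorem 3.3, the same rate on general triples requires degree of order at least $\delta^{-1/4}$.

We turn to SOR. Let $\Gamma$ be a graph on $\{1,\dots,m\}$ and let $0<\lambda<1$. Consider symmetric positive definite block matrices $H=(H_{il})$ with block diagonal part $D$. Let $\mathcal H(\Gamma,\lambda)$ consist of those, with blocks of any size, for which $\lambda_{\min}(D^{-1}H)\ge\lambda$ and $H_{il}=0$ whenever $i\ne l$ are not adjacent.

Relaxing block $i$ with parameter $\omega$ multiplies the error by $\mathrm{Id}-\omega Q_i$, where $Q_i$ is the $H$-orthogonal projector onto the $i$th coordinate subspace. We have $\sum_iQ_i=D^{-1}H$, and $Q_iQ_l=0$ if $H_{il}=0$. Thus the Jacobi, Gauss–Seidel, SOR and symmetric SOR iterations are methods in the sense of Definition 3.1. Young's theory [17] gives the rate $1-\Theta(\sqrt\lambda)$ when $\Gamma$ is bipartite, which is property A.

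**Corollary 4.4 (beyond property A).**

**(i)** *If $\Gamma$ contains a triangle, then every method of degree $k$ has rate at least $1-144k^2\lambda$ for some $H\in\mathcal H(\Gamma,\lambda)$.*

**(ii)** *Suppose that $\Gamma$ has a proper colouring with colours $1,2,3$ in which no cycle is coloured $1,2,3,\dots,1,2,3$. Then some method of degree $6m+2$ has rate at most $1-c_m\sqrt\lambda$ on all of $\mathcal H(\Gamma,\lambda)$, where $c_m>0$ depends only on $m$.*

*In particular, (ii) applies to every cycle of length $m\ge4$.*

*Proof.* (i) Take $H=H_s\oplus\mathrm{Id}$ with $s\in[\lambda,1]$, placing $H_s$ on the triangle, and use (4).

(ii) The sum $\widehat Q_c$ of the $Q_i$ of colour $c$ is an $H$-orthogonal projector. The three kernels form a triple with gap at least $\lambda/3$. Expand $W^m=(\widehat Q_3\widehat Q_2\widehat Q_1)^m\widehat Q_3$. A nonzero term would give a walk with $3m+1$ vertices coloured $3,2,1,3,\dots$. Such a walk repeats a vertex, so it contains a forbidden cycle, traversed backwards. Hence $W^m=0$, and Theorem 4.2 applies with $r=\sigma=m$.

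On a cycle, give one vertex the colour $3$ and colour the others alternately $1$ and $2$. A forbidden cycle would then have length $3$. ∎

**Remark 4.5.** By Guichard's criterion [10], the hypothesis of (ii) says that $\Gamma$ has circular chromatic number less than $3$. It passes to every graph that maps homomorphically to $\Gamma$. Examples are the periodic grids $(\mathbb Z/\ell\mathbb Z)^d$ with odd $\ell\ge5$, which map to a cycle by the sum of the coordinates and do not have property A. The method in (ii) is a polynomial in the block relaxations rather than an SOR sweep, and we claim no practical advantage for it.

## 5 Conclusion

For matrix families of bounded degree, the square-root rate is available exactly when the slow subspace fills at most half of the state space. Beyond that threshold the exponent jumps from $1/2$ to $1$. It follows that the heavy ball method has the least possible memory among accelerated stationary solvers. It also follows that, in the worst case over three or more subspaces, no formula in the projectors improves on restarted Chebyshev iteration of the same degree by more than a constant factor in $1-\gamma$.

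We have not determined the best constants in Theorems 2.7 and 3.3. We also leave open whether the logarithm in Corollary 4.3 is needed, and which triangle-free graphs outside Corollary 4.4(ii) admit acceleration.
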